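# Prescribing the weak limits and the limiting errors of the gradient-projection algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Without regularization, the gradient-projection algorithm, like other averaged iterations in Hilbert space, may converge only weakly, and to an unspecified solution. To each starting point $x$ we attach the weak limit $Rx$, and to each pair of starting points the limit $q(x,y)$ of the inner products of their errors. These data satisfy two metric inequalities, and $q\ge 0$. We prove an exact converse for bounded sets of starting points. After an arbitrarily small Lipschitz displacement of these points, any such data are produced exactly by gradient descent for one smooth convex function, defined on a larger Hilbert space and having the prescribed solution set. No displacement is needed if the solution set is bounded and the metric inequalities are uniformly strict. Hence, within a bounded set at positive distance from a bounded solution set, the starting points that give norm convergence can form any relatively closed subset. For finite-dimensional data with $q=0$, the larger space can be taken finite-dimensional. Its dimension cannot be bounded, even for 17 fixed starting points in $\mathbb R^3$.

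**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** gradient-projection algorithm; averaged mapping; weak convergence; selection of solutions; hierarchical variational inequality; proximal point algorithm

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the nearest point mapping. A mapping $G:C\to C$ is *averaged* if, for some $\nu>0$,

$$\|Gx-Gy\|^2\le\|x-y\|^2-\nu\|(x-Gx)-(y-Gy)\|^2,\quad\forall x,y\in C.\tag{1.1}$$

Its fixed point set is denoted by $\mathrm{Fix}(G)$.

Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. The gradient-projection algorithm (GPA) for minimizing $f$ over $C$ is

$$x_{n+1}=P_C(x_n-\lambda\nabla f(x_n)),\qquad 0<\lambda<2/L.\tag{1.2}$$

It iterates an averaged mapping [1, 2]. In this paper a *smooth convex function* is a convex function on a whole Hilbert space with a $1$-Lipschitz gradient. *Gradient descent* means the iteration of $I-\nabla f$, that is, (1.2) with no constraint and $\lambda=L=1$. Other averaged mappings are the resolvent $T_r$ of a mixed equilibrium problem and the mapping $\frac12(I+T)$ for nonexpansive $T$.

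The iterates of an averaged mapping with a fixed point converge weakly to a fixed point [3]. This leaves two questions.

The first is whether the convergence holds in norm. It does for even functions and odd mappings [4, 5]. Counterexamples in various settings were given by Genel and Lindenstrauss [6], Baillon [7], Güler [8], Hundal [9], and Bauschke, Matoušková and Reich [10]. Xu [2] gave one for the GPA. Recent examples cover Cesàro means [11, 12] and FISTA [13]. These works exhibit orbits that fail to converge in norm. They do not describe all the ways in which a family of orbits can fail.

The second question, discussed by Lemaire [14], is which solution is selected. Dauber *et al.* [15] gave examples in which no strongly convex regularizer explains the choice made by a gradient method.

Regularized methods avoid both questions by changing the iteration. Ceng, Wong and Yao [16] combine a nonexpansive mapping, an equilibrium resolvent and a regularized gradient-projection step with a viscosity term. Their sequence converges in norm to the solution of a variational inequality over the three solution sets. Under a further condition on the iterates, the limit solves a triple hierarchical variational inequality. We ask what can happen when the regularization and viscosity terms are absent, and whether the minimization step then behaves any better than the other two.

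### The problem to study

Let $G$ be averaged with $\mathrm{Fix}(G)\neq\emptyset$. Denote the weak limit of $G^nx$ by $R_Gx$, and put

$$q_G(x,y):=\lim_{n\to\infty}\langle G^nx-R_Gx,\;G^ny-R_Gy\rangle .\tag{1.3}$$

This limit exists (Lemma 2.3). The orbit of $x$ converges in norm exactly when $q_G(x,x)=0$. We want to know which pairs $(R_G,q_G)$ occur.

Let $\Omega\subset H$ be nonempty, closed and convex, let $D\subset H$ be nonempty and bounded, and let $E$ be a Hilbert space. We call a pair of mappings $R:D\to\Omega$, $Q:D\to E$ *admissible* if, for all $x,y\in D$ and $p\in\Omega$,

- (P1) $\|Rx-Ry\|^2+\|Qx-Qy\|^2\le\|x-y\|^2$;
- (P2) $\|Rx-p\|^2+\|Qx\|^2\le\|x-p\|^2$;
- (P3) $\langle Qx,Qy\rangle\ge0$.

The pair is *strictly admissible* if, in addition, the right sides of (P1) and (P2) can be replaced by $\rho^2\|x-y\|^2$ and $\|x-p\|^2-\delta$, for some constants $\rho\in(0,1)$ and $\delta>0$.

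Every averaged mapping gives an admissible pair, with $q_G(x,y)=\langle Qx,Qy\rangle$. We show that gradient descent on a larger space realizes every admissible pair exactly, from slightly displaced starting points (Theorem 3.1). If $\Omega$ is bounded, it realizes every strictly admissible pair from the given starting points (Theorem 3.2). We also show that no fixed finite dimension is enough, even for approximate realization of finite data (Theorem 3.6).

## 2 Preliminaries

We keep the meaning of $H$, $\Omega$, $D$ and $E$. For Hilbert spaces, $Z\supset H$ means that $H$ is a closed subspace of $Z$, and $Z\ominus H$ is its orthogonal complement. For a mapping $u$ from $D$ into a Hilbert space, put

$$\|u\|_*:=\max\Big\{\sup_{x\in D}\|u(x)\|,\ \mathrm{Lip}(u)\Big\}.$$

**Proposition 2.1** (see [1, 3])

- (i) *If $G$ is averaged and has a fixed point, then $G^{n+1}x-G^nx\to0$, and $G^nx$ converges weakly to a fixed point.*
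- (ii) *A finite composition of averaged mappings is averaged. If the factors have common fixed points, these are exactly the fixed points of the composition.*
- (iii) *A smooth convex function satisfies $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2$. Hence $I-\nabla f$ satisfies (1.1) with $\nu=1$.*
- (iv) *Let $\varphi$ be convex and continuous. Then $f(z)=\min_w\{\varphi(w)+\frac12\|z-w\|^2\}$ is a smooth convex function with the same minimizers as $\varphi$, and $(I-\nabla f)(w+g)=w$ whenever $g\in\partial\varphi(w)$.*

**Proposition 2.2** (see [4, 17, 18]) *Let $f$ be a smooth convex function on $\mathbb R^N$ with a nonempty set $\Omega$ of minimizers. The solution of $\dot u=-\nabla f(u)$, $u(0)=x$, converges to a point of $\Omega$. Its length is at most $C_N\,d(x,\Omega)$, where $C_N$ depends only on $N$.*

The proof of (P3) in the next lemma adapts the classical argument for odd mappings [5].

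**Lemma 2.3** *Let $G:C\to C$ be averaged with $\mathrm{Fix}(G)=\Omega$. Then the limit (1.3) exists, and $q_G(x,y)=\langle Qx,Qy\rangle$ for some mapping $Q$ from $C$ into a Hilbert space. The pair $(R_G,Q)$ satisfies (P1)–(P3) on $C$. Moreover:*

- (i) *the two sides of (P2) differ by at least $\nu\|x-Gx\|^2$;*
- (ii) *equality in (P1) implies $x-R_Gx=y-R_Gy$ and $Qx=Qy$.*

*Proof* Write $R=R_G$ and $r_n(x)=G^nx-Rx$. The sequences $\|r_n(x)\|$ and $\|G^nx-G^ny\|$ are nonincreasing. Since $r_n(x)$ and $r_n(y)$ are weakly null, $\|r_n(x)-r_n(y)\|$ converges as well. By polarization $q_G$ exists. It is a positive semidefinite kernel, so it has the stated form, and

$$\begin{aligned}\lim_n\|G^nx-G^ny\|^2&=\|Rx-Ry\|^2+\|Qx-Qy\|^2,\\ \lim_n\|G^nx-w\|^2&=\|Rx-w\|^2+\|Qx\|^2,\quad\forall w\in H.\end{aligned}\tag{2.1}$$

Together with (1.1), this gives (P1), (P2) and (i). Equality in (P1) forces $G^nx-G^ny=x-y$ for every $n$, which gives (ii).

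By Proposition 2.1(i), for all $n$ and $k$,

$$\lim_j\|G^jx-G^jy\|^2=\lim_j\|G^{j+k}x-G^jy\|^2\le\|G^{n+k}x-G^ny\|^2 .$$

Let $k\to\infty$ and then $n\to\infty$. By (2.1) we obtain $\|Qx-Qy\|^2\le\|Qx\|^2+\|Qy\|^2$, which is (P3). □

**Lemma 2.4** *Let $b=\|u\|_*<\infty$ and $\sigma(x)=(2b^2-\|u(x)\|^2)^{1/2}$. Then $(u(x),\sigma(x))$ has constant norm, and $\|\sigma\|_*\le\sqrt2\,b$.*

*Proof* We may assume $b>0$. Then $b\le\sigma\le\sqrt2\,b$ and $|\sigma(x)^2-\sigma(y)^2|\le2b^2\|x-y\|$. Hence $\mathrm{Lip}(\sigma)\le b$. □

We call $\sigma$ the *completion* of $u$. In the rest of this section we assume that $0\in\Omega$.

**Definition 2.5** Let $Z\supset H$, and let $z_j:D\to Z$, $j\ge0$, be bounded mappings. For $j\geq1$ put

$$d_j=z_{j-1}-z_j,\qquad \bar z_j=\tfrac12(z_{j-1}+z_j),\qquad S_j=\Omega\cup\bigcup_{k>j}z_k(D).$$

The sequence is a *midpoint chain* if, for all $j\ge1$ and $x\in D$,

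$$\langle d_j(x),\bar z_j(x)-w\rangle\ge0,\quad\forall w\in\bar z_j(D)\cup S_j.\tag{2.2}$$

It is a *projection chain* if there are numbers $\kappa_j>0$ such that, for all $j\ge1$ and $x\in D$,

$$\langle d_j(x),z_j(x)-w\rangle\ge\begin{cases}0,&w\in z_j(D),\\ \kappa_j,&w\in S_j.\end{cases}\tag{2.3}$$

It *has the profile* $(R,Q)$, where $R:D\to\Omega$ and $Q:D\to E$, if $\sup_{x\in D}|\langle w,z_j(x)-Rx\rangle|\to0$ for every $w\in Z$, and

$$\langle z_j(x)-Rx,\ z_j(y)-Ry\rangle\to\langle Qx,Qy\rangle,\quad\forall x,y\in D.$$

Taking $w=0$ in (2.3) shows that a projection chain satisfies

$$\|z_j(x)\|\le\|z_0(x)\|,\quad\forall j\ge0.\tag{2.4}$$

The next lemma turns a projection chain into a family of gradient descent orbits.

**Lemma 2.6** *Let $\{z_j\}$ be a projection chain in $Z$ with the profile $(R,Q)$. Suppose that $\|d_j(x)\|=L_j$ is independent of $x$ for each $j\ge2$. Then there is a smooth convex function $f$ on $Z$ with $\operatorname{argmin}f=\Omega$ such that $G=I-\nabla f$ satisfies*

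$$R_G(z_0(x))=Rx,\qquad q_G(z_0(x),z_0(y))=\langle Qx,Qy\rangle,\quad\forall x,y\in D.$$

*Proof* By (2.4), all $\|z_j(x)\|$ are bounded by some $M>0$. By (2.3), $L_j>0$. Put $N_1=1$. Choose positive integers $N_2,N_3,\dots$ growing so quickly that the numbers $F_j=\sum_{i>j}L_i^2/N_i$ satisfy

$$F_j\le\frac{\kappa_j}{N_j}\quad(j\ge1),\qquad \frac{4M^2}{N_{j+1}}\le\frac{L_j^2}{N_j}\quad(j\ge2).\tag{2.5}$$

For the first condition it suffices that $L_i^2/N_i\le2^{-i}\kappa_j/N_j$ whenever $j<i$.

Let $K_j$ be the closed convex hull of $z_j(D)\cup S_j$, and define

$$A_{j,x}(w)=F_j+\frac{\langle d_j(x),w-z_j(x)\rangle}{N_j},\qquad \varphi(w)=\sup_{j\ge1,\;x\in D}\max\Big\{A_{j,x}(w),\ \frac{F_j}{M}\,d(w,K_j)\Big\}.$$

The function $\varphi$ is convex, Lipschitz and nonnegative. We claim that

$$\varphi(z_k(y))\le F_k,\quad\forall k\ge1,\ y\in D.\tag{2.6}$$

At $z_k(y)$, the distance terms vanish for $j\le k$. For $j>k$ they are at most $F_j\le F_k$, because $0\in K_j$. For the affine terms there are four cases.

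- If $j<k$, then $A_{j,x}(z_k(y))\le F_j-\kappa_j/N_j\le0$.
- If $j=k$, then $A_{j,x}(z_k(y))\le F_k$ by (2.3).
- If $j=k+1$, then (2.3) gives $\langle d_j(x),z_k(y)-z_j(x)\rangle\le\langle d_j(x),d_j(y)\rangle\le L_j^2$. Hence $A_{j,x}(z_k(y))\le F_j+L_j^2/N_j=F_k$.
- If $j\ge k+2$, then $A_{j,x}(z_k(y))\le F_j+4M^2/N_j\le F_j+L_{j-1}^2/N_{j-1}\le F_k$.

This proves (2.6). In particular $\varphi=A_{1,x}$ at $z_1(x)$, so $d_1(x)\in\partial\varphi(z_1(x))$.

For $j\ge2$, the function $A_{j,x}$ takes the values $F_{j-1}$ and $F_j$ at $z_{j-1}(x)$ and $z_j(x)$. By (2.6) and convexity, $\varphi=A_{j,x}$ on the segment joining these points. Thus $d_j(x)/N_j$ is a subgradient of $\varphi$ at every point of that segment.

Let $f$ be obtained from $\varphi$ as in Proposition 2.1(iv). It follows that

$$G^{N_j}z_{j-1}(x)=z_j(x),\quad\forall j\ge1,\ x\in D.$$

So $\{z_j(x)\}$ is a subsequence of the orbit of $z_0(x)$, with indices independent of $x$. This identifies $R_G$ and $q_G$, once we know that $\operatorname{argmin}\varphi=\Omega$.

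By (2.3) and (2.5), $\varphi=0$ on $\Omega$. Conversely, $\varphi(w)=0$ implies $w\in\bigcap_jK_j$. The uniform weak convergence in Definition 2.5 then gives $\langle u,w\rangle\le\sup_{p\in\Omega}\langle u,p\rangle$ for every $u\in Z$. Hence $w\in\Omega$. □

A midpoint chain with small steps can be corrected to a projection chain.

**Lemma 2.7** *Let $\varepsilon>0$, and let $\{u_j\}$ be a midpoint chain in $Y$ whose steps $\Delta_j=u_{j-1}-u_j$ satisfy $\sum_j\|\Delta_j\|_*^2\le\varepsilon^2$. Then there are $Z\supset Y$, a unit vector $e\in Z\ominus Y$ and mappings $w_j:D\to Z\ominus Y$ such that*

$$\|w_j\|_*\le3\varepsilon,\qquad\|w_j\|_*\to0,\qquad\langle w_j(x),e\rangle=2^{-j}\varepsilon,$$

*and $z_j=u_j+w_j$ is a projection chain in which every $\|d_j(x)\|$ is independent of $x$.*

*Proof* Put $\Delta_0=0$, and let $\sigma_j$ be the completion of $(\sqrt{3/2}\,\Delta_j,\sqrt{1/2}\,\Delta_{j-1})$. Then $\sum_j\|\sigma_j\|_*^2\le4\varepsilon^2$. Let $a_{ij}$ equal $\sqrt2$, $1/\sqrt2$ or $0$ according as $i>j$, $i=j$ or $i<j$. In $Z=Y\oplus\ell^2(Y)\oplus\ell^2\oplus\mathbb Re$, define

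$$z_j=\big(u_j,\ (a_{ij}\Delta_i)_{i\ge1},\ (1_{\{i>j\}}\sigma_i)_{i\ge1},\ 2^{-j}\varepsilon\big).$$

Then $\|w_j\|_*^2\le7\varepsilon^2$ and $\|w_j\|_*\to0$. Also

$$\|d_j\|^2=\tfrac32\|\Delta_j\|^2+\tfrac12\|\Delta_{j-1}\|^2+\sigma_j^2+4^{-j}\varepsilon^2$$

is constant on $D$. Since $\bar u_j=u_j+\frac12\Delta_j$, we have

$$\langle d_j(x),z_j(x)-z_j(y)\rangle=\langle\Delta_j(x),\bar u_j(x)-\bar u_j(y)\rangle\ge0.$$

If $w\in\Omega$, or if $w=z_k(y)$ with $k>j$, then

$$\langle d_j(x),z_j(x)-w\rangle=\langle\Delta_j(x),\bar u_j(x)-P_Yw\rangle+2^{-j}\varepsilon\big(2^{-j}\varepsilon-\langle w,e\rangle\big)\ge\tfrac12\,4^{-j}\varepsilon^2 .$$

Thus (2.3) holds. □

The following lemma is the main construction. A starting point is represented by a constant function on a long interval, and a travelling front replaces its value by the target value. Two small components travel with the front. One cancels the skew part of a monotone bifunction, and the other makes each step approach all later positions.

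**Lemma 2.8** *Let $X\supset H$, and let $\xi:D\to X$ satisfy $\|\xi\|_*<\infty$. Suppose that $R:D\to\Omega$ and $Q:D\to E$ satisfy (P3), and satisfy (P1) and (P2) with $\xi(x),\xi(y)$ in place of $x,y$ on the right sides. Then for each $\varepsilon>0$ there are $Y\supset X$ and a midpoint chain $\{u_j\}$ in $Y$ with the profile $(R,Q)$ such that:*

- (i) *$u_0-\xi$ takes values in $Y\ominus X$, $\|u_0-\xi\|_*\le\varepsilon$, and $\sum_j\|u_{j-1}-u_j\|_*^2\le\varepsilon^2$;*
- (ii) *$P_Xu_j(x)$ lies on the segment from $\xi(x)$ to $Rx$;*
- (iii) *if $\dim X<\infty$ and $Q=0$, then $u_j=R$ for large $j$, and all $u_j(D)$ lie in one finite-dimensional subspace.*

*Proof* The construction has four steps.

**Step 1.** The tail of the chain.

Let $\gamma_t(r)=(2/\pi)^{1/4}e^{-(r-t)^2}$. In $L^2(\mathbb R)$ we have $\langle\gamma_t,\gamma_s\rangle=e^{-(s-t)^2/2}$. Hence $\|\gamma_t-\gamma_s\|\le|t-s|$, and $\gamma_t\rightharpoonup0$ as $t\to\infty$. In $X'=X\oplus L^2(\mathbb R;E)$ put

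$$b_t(x)=Rx+\gamma_tQx,\qquad v=\xi-b_0,\qquad m=\tfrac12(\xi+b_0).$$

Let $t<t'$. The vector $b_t(x)-b_{t'}(x)$ is orthogonal to $\Omega$ and to every $b_t(y)+b_{t'}(y)$. By (P3), its inner product with $b_s(y)$ is nonpositive for $s\ge t'$. So $b_{t_0},b_{t_1},\dots$ is a midpoint chain whenever $t_i\uparrow\infty$. It has the profile $(R,Q)$, because for $\zeta\in L^2(\mathbb R;E)$,

$$|\langle\zeta,\gamma_tQx\rangle|\le\|Q\|_*\int\|\zeta(r)\|\gamma_t(r)\,dr\to0 .$$

Consider the convex set

$$B=\{w\in X':\langle v(x),m(x)-w\rangle\ge0,\ \forall x\in D\}.$$

For $w=p+\zeta$ with $p\in\Omega$ and $\zeta\in L^2(\mathbb R;E)$, (P2) gives

$$2\langle v(x),m(x)-w\rangle=\|\xi(x)-w\|^2-\|b_0(x)-w\|^2\ge2\langle\gamma_0Qx,\zeta\rangle .$$

By (P3), $B$ contains $\Omega$ and every $b_s(y)$. In particular $0\in B$.

Define $g_1=(v,-\langle v,m\rangle)$ and $g_2=(m,1)$, with values in $X'\oplus\mathbb R$. Both have finite $\|\cdot\|_*$. Put

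$$\Theta(x,y):=\langle g_1(x),g_2(y)\rangle=\langle v(x),m(y)-m(x)\rangle .$$

By (P1), this bifunction is monotone:

$$\Theta(x,y)+\Theta(y,x)=\tfrac12\big(\|b_0(x)-b_0(y)\|^2-\|\xi(x)-\xi(y)\|^2\big)\le0.\tag{2.7}$$

**Step 2.** The travelling front.

Fix three continuous piecewise linear functions on $\mathbb R$:

- $\eta(r)=\min\{\max\{r,0\},1\}$;
- $\phi$ vanishes outside $[0.2,0.8]$ and equals $1$ on $[0.3,0.7]$;
- $\chi$ vanishes outside $[0,0.5]$ and equals $-\frac12$ on $[0.1,0.4]$.

Let $\Lambda\ge10$ be an integer and $h=1/\Lambda$. For a function $\omega$ write $\omega^\Delta(r)=\omega(r)-\omega(r-h)$ and $\bar\omega(r)=\frac12(\omega(r)+\omega(r-h))$. Then

$$\int\eta^\Delta=h,\quad\int\eta^\Delta\bar\eta=\frac h2,\quad\int\phi^\Delta\bar\phi=\int\chi^\Delta\bar\chi=0,\quad\int\phi^\Delta\bar\chi=-\int\chi^\Delta\bar\phi=-\frac h2.\tag{2.8}$$

To compute $\int\phi^\Delta\bar\chi$, note that $\phi^\Delta$ is supported in $[0.2,0.4]\cup[0.7,0.9]$. On the first interval it has integral $h$ and $\bar\chi=-\frac12$. On the second, $\bar\chi=0$. The other product formulas follow from $(\omega_1\omega_2)^\Delta=\omega_1^\Delta\bar\omega_2+\omega_2^\Delta\bar\omega_1$.

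Let

$$Y_0=L^2([-1,\Lambda+1];X')\oplus L^2(\mathbb R;X'\oplus\mathbb R)\oplus L^2(\mathbb R),$$

with the measure $dr/\Lambda$ in all three summands. We embed $X'$ isometrically by $w\mapsto(1_{[0,\Lambda]}w,0,0)$. Then $P_{X'}$ takes the mean of the first component over $[0,\Lambda]$. For $-1\le t\le\Lambda$ define

$$U_t(x)(r)=\big(b_0(x)+\eta(r-t)v(x),\ \ \phi(r-t)g_1(x)+\chi(r-t)g_2(x),\ \ a\gamma_t(r)\big).$$

The constant $a$ will be chosen independently of $\Lambda$.

**Step 3.** The inequalities for one step of the front.

Let $-1\le t\le\Lambda-h$, and put $\Delta=U_t-U_{t+h}$ and $\bar U=\frac12(U_t+U_{t+h})$. The first two components of $\Delta(x)$ are supported in $[t,t+1+h]\subset[-1,\Lambda+1]$. Set

$$J(w)=\frac\Lambda h\,\langle\Delta(x),\bar U(x)-w\rangle .$$

We show that $J(w)\ge0$ in three cases.

(a) Let $w=\bar U(y)$. By (2.8) and (2.7),

$$J(w)=-\Theta(x,y)+\tfrac12\big(\Theta(x,y)-\Theta(y,x)\big)=-\tfrac12\big(\Theta(x,y)+\Theta(y,x)\big)\ge0 .$$

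The two terms in the middle expression come from the first and second components. The third component contributes nothing.

(b) Let $w\in B$. The second and third components contribute nothing, and

$$J(w)=\langle v(x),m(x)-\theta w\rangle,\qquad\theta=\frac1h\int_0^\Lambda\eta^\Delta(r-t)\,dr\in[0,1].$$

Since $\theta w\in B$, we have $J(w)\ge0$.

(c) Let $w=U_{t+\tau}(y)$ with $2h\le\tau\le\Lambda-t$. Write $J(w)=J_1+J_2$, where $J_2$ is the contribution of the third component. Then

$$J_2=\frac{a^2}{h}\big(e^{-(\tau-h)^2/2}-e^{-\tau^2/2}\big)\ge\frac{a^2\tau}{2}e^{-\tau^2/2}.$$

If $\tau\ge2$, the first two components of $w$ equal $(b_0(y),0)$ on $[t,t+1+h]$. Hence $J_1=\langle v(x),m(x)-b_0(y)\rangle\ge0$.

If $\tau\le2$, we compare with (a). In the first two components, $\bar U(y)-w$ is pointwise $O(\tau)$, while $\Delta(x)$ is pointwise $O(h)$ and is supported in an interval of length at most $2$. Hence $J_1\ge-M_1\tau$, where $M_1$ is independent of $\Lambda,a,t,\tau,x$ and $y$. We fix $a$ with $a^2\ge2M_1\exp(2)$. Then $J(w)\ge0$.

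**Step 4.** Assembling the chain.

The mappings $U_{-1}-\xi$ and $U_\Lambda-b_0$ take values in $Y_0\ominus X'$, and their $\|\cdot\|_*$ norms are $O(\Lambda^{-1/2})$. Let $\sigma$ be the completion of $U_\Lambda-b_0$. In $Y=Y_0\oplus\mathbb R$, let $\{u_j\}$ be the sequence

$$(U_{-1},\sigma),\ (U_{-1+h},\sigma),\ \dots,\ (U_\Lambda,\sigma),\ b_{t_0},\ b_{t_1},\ b_{t_2},\ \dots,$$

where $t_0=0$ and $t_i=t_{i-1}+h/i$.

Steps 1 and 3 give (2.2) for all steps except the one from $(U_\Lambda,\sigma)$ to $b_0$. That step $\Delta$ is orthogonal to $X'$ and has constant norm. So the left side of (2.2) equals $\frac14\|\Delta(x)-\Delta(y)\|^2$ when $w$ is the midpoint belonging to $y$, and $\frac12\|\Delta(x)\|^2$ when $w\in X'$. Thus $\{u_j\}$ is a midpoint chain with the profile $(R,Q)$.

The front makes $\Lambda(\Lambda+1)$ steps, each with $\|\Delta\|_*^2=O(\Lambda^{-3})$. The next step contributes $O(\Lambda^{-1})$, and the tail contributes $O(h^2\sum_i i^{-2})$. Hence (i) holds for large $\Lambda$. The description of $P_{X'}$ gives (ii). In case (iii), only finitely many $u_j$ differ from $R$, and each has its range in a finite-dimensional subspace. □

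## 3 Main results

Throughout this section $\Omega\subset H$ is nonempty, closed and convex, $D\subset H$ is nonempty and bounded, and $R:D\to\Omega$, $Q:D\to E$ are mappings.

**Theorem 3.1** *The following statements are equivalent.*

- (i) *The pair $(R,Q)$ is admissible.*
- (ii) *For every $\varepsilon>0$ there are a Hilbert space $Z\supset H$, a mapping $W:D\to Z\ominus H$ with $\|W\|_*\le\varepsilon$, and an averaged mapping $G:Z\to Z$ with $\mathrm{Fix}(G)=\Omega$, such that*

$$R_G(x+Wx)=Rx,\qquad q_G(x+Wx,\,y+Wy)=\langle Qx,Qy\rangle,\quad\forall x,y\in D.$$

- (iii) *Statement (ii) holds with $G=I-\nabla f$ for a smooth convex function $f$ on $Z$.*

*If (i) holds, $\dim H<\infty$ and $Q=0$, then $Z$ in (iii) can be taken finite-dimensional.*

*Proof* Clearly (iii) implies (ii). If (ii) holds, apply Lemma 2.3 to the points $x+Wx$ and let $\varepsilon\to0$. This gives (i).

Assume (i). After a translation we have $0\in\Omega$. Apply Lemma 2.8 with $X=H$, $\xi(x)=x$ and $\varepsilon/4$ in place of $\varepsilon$, and then apply Lemma 2.7. We obtain a projection chain whose step lengths are independent of $x$. It starts at $z_0(x)=x+Wx$, where $W$ takes values in $Z\ominus H$ and $\|W\|_*\le\varepsilon$. It has the profile $(R,Q)$ because $\|w_j\|_*\to0$. Lemma 2.6 now gives (iii).

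If $\dim H<\infty$ and $Q=0$, then $\Delta_j=0$ and $\sigma_j=0$ for large $j$ in the proof of Lemma 2.7. Hence $H$ and the sets $z_j(D)$ span a finite-dimensional space, and we apply Lemma 2.6 in that space. □

By Lemma 2.3(i), the displacement $W$ cannot always be omitted. Uniform strictness allows us to omit it.

**Theorem 3.2** *Suppose that $\Omega$ is bounded and that $(R,Q)$ is strictly admissible. Then there are a Hilbert space $Z\supset H$ and a smooth convex function $f$ on $Z$ with $\operatorname{argmin}f=\Omega$ such that $G=I-\nabla f$ satisfies*

$$R_Gx=Rx,\qquad q_G(x,y)=\langle Qx,Qy\rangle,\quad\forall x,y\in D.\tag{3.1}$$

*If $\dim H<\infty$ and $Q=0$, then $Z$ can be taken finite-dimensional.*

*Proof* Assume that $0\in\Omega$. We construct a chain that starts near $D$ and then place two more steps in front of it.

**Step 1.** Lifting $D$ to a strongly convex surface.

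The strict form of (P2) gives $d(x,\Omega)^2\ge\delta$ on $D$. Put

$$\psi(u)=d(u,\Omega)^2+a\|u\|^2-\delta/2,$$

where $a>0$ is so small that $\psi\le0$ on $\Omega$. The function $\psi$ is strongly convex, has a Lipschitz gradient, and is at least $\delta/2$ on $D$. For $\theta>0$, consider the closed convex set

$$K=\{(u,t):t\ge\theta\psi(u)\}\subset X:=H\oplus\mathbb R .$$

It contains $\Omega$ and misses $D$. For $x\in D$ write $\xi(x)=P_Kx=(\hat x,\theta\psi(\hat x))$. Then

$$x-\xi(x)=\theta\psi(\hat x)\,\big(\theta\nabla\psi(\hat x),-1\big).\tag{3.2}$$

The mapping $x\mapsto\hat x$ is nonexpansive and $\|\hat x\|\le\|x\|$. So (3.2) shows that $\|I-\xi\|_*=O(\theta)$ as $\theta\to0$. Fix $\theta$ so small that, for $x,y\in D$ and $p\in\Omega$,

$$\|\hat x-\hat y\|\ge\rho\|x-y\|,\qquad\|\xi(x)-p\|^2\ge\|x-p\|^2-\delta,\qquad\psi(\hat x)\ge\delta/4 .$$

Then $\xi$ satisfies the hypotheses of Lemma 2.8.

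Write $x-\xi(x)=r(x)n(x)$ with $r(x)>0$ and $\|n(x)\|=1$, and put $s=\theta\delta/8$. By (3.2) and strong convexity, there is $c>0$ such that

$$r(x)\ge2s,\qquad\langle n(x),\xi(x)-w\rangle\ge0\quad(w\in K),\qquad\langle n(x),\xi(x)-\xi(y)\rangle\ge c\|x-y\|^2.\tag{3.3}$$

**Step 2.** The extended chain.

Apply Lemmas 2.8 and 2.7 with a small $\varepsilon>0$. All $O$-constants below are independent of $\varepsilon$. We obtain a projection chain $\{z_j\}_{j\ge0}$ with the profile $(R,Q)$ and with step lengths independent of $x$. It satisfies

$$z_0=\xi+W,\quad W(x)\perp X,\quad\|W\|_*\le4\varepsilon,\quad P_Xz_j(x)\in K,\quad\langle z_j(x),e\rangle=2^{-j}\varepsilon .$$

Put

$$\alpha(x)=\varepsilon+\frac{16\varepsilon^2-\|W(x)\|^2}{2\varepsilon}.$$

Then $\alpha\ge\varepsilon$ and $\|\alpha\|_*\le16\varepsilon$. Let $\beta$ be the completion of $\alpha$. Adjoin a new orthogonal unit vector $e'$ to the space, and set $V=W+\alpha e+\beta e'$. Then $\|V\|_*=O(\varepsilon)$, and

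$$\|V\|^2=\big(\|W\|^2+2\varepsilon\alpha\big)+\big(\alpha^2+\beta^2\big)$$

is constant on $D$. Define

$$z_{-2}(x)=x,\qquad z_{-1}(x)=\xi(x)+s\,n(x)+V(x).$$

**Step 3.** The two new steps satisfy (2.3).

The step $d_0=z_{-1}-z_0=sn+\alpha e+\beta e'$ has constant length. For $w\in\Omega\cup\bigcup_{k\ge0}z_k(D)$,

$$\langle d_0(x),z_0(x)-w\rangle=s\langle n(x),\xi(x)-P_Xw\rangle+\alpha(x)\big(\varepsilon-\langle w,e\rangle\big).$$

By (3.3), this is nonnegative for $w\in z_0(D)$, and at least $\varepsilon^2/2$ for the remaining $w$.

The first step is $d_{-1}=(r-s)n-V$. Since $n$ and $V$ have constant norms, (3.3) gives

$$\langle d_{-1}(x),z_{-1}(x)-z_{-1}(y)\rangle\ge sc\|x-y\|^2-\tfrac12\|V(x)-V(y)\|^2 .$$

This is nonnegative for small $\varepsilon$.

By (2.4), the set $\Omega\cup\bigcup_{k\ge0}z_k(D)$ is bounded uniformly in $\varepsilon\le1$. For $w$ in this set,

$$\begin{aligned}\langle d_{-1}(x),z_{-1}(x)-w\rangle&=(r(x)-s)\big(s+\langle n(x),\xi(x)-P_Xw\rangle\big)-\langle V(x),V(x)-w\rangle\\&\ge s^2-O(\varepsilon).\end{aligned}$$

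So for small $\varepsilon$ the sequence $z_{-2},z_{-1},z_0,\dots$ is a projection chain, and all its steps after the first have constant length. Lemma 2.6 gives (3.1). The finite-dimensional assertion follows as in Theorem 3.1. □

The first consequence describes exactly where and how norm convergence can fail.

**Corollary 3.3** *Let $\Omega$ be bounded, and let $D$ have positive distance from $\Omega$. Let $G$ range over the mappings $I-\nabla f$, where $f$ is a smooth convex function on some $Z\supset H$ with $\operatorname{argmin}f=\Omega$.*

- (i) *The sets $\{x\in D:G^nx\text{ converges in norm}\}$ are exactly the relatively closed subsets of $D$.*
- (ii) *A symmetric kernel $q$ on $D$ is a positive multiple of some $q_G|_{D\times D}$ if and only if it is positive semidefinite, has nonnegative values, and satisfies $q(x,x)+q(y,y)-2q(x,y)\le M\|x-y\|^2$ for some constant $M$.*

*Proof* Necessity in both parts follows from Lemma 2.3. For sufficiency assume $0\in\Omega$, and let $Q_0$ be a nonexpansive mapping on $D$ that satisfies (P3). Since $\|P_\Omega x-p\|^2\le\|x-p\|^2-d(x,\Omega)^2$, the pair $((1-\theta)P_\Omega,\theta Q_0)$ is strictly admissible for small $\theta>0$. Theorem 3.2 applies to it.

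For a relatively closed set $A$ in (i), take $Q_0x=\min\{1,d(x,A)\}$, with $d(x,\emptyset)=\infty$. For (ii), take $M>0$ and $Q_0$ with $\langle Q_0x,Q_0y\rangle=q(x,y)/M$. □

**Corollary 3.4** *Let $\Omega$ be bounded, let $D$ be finite and disjoint from $\Omega$, and suppose that $x\mapsto(x-Rx,Qx)$ is injective. Then the following are equivalent:*

- (i) *$(R,Q)$ is strictly admissible;*
- (ii) *(3.1) holds for an averaged mapping $G$ on some $Z\supset H$ with $\mathrm{Fix}(G)=\Omega$;*
- (iii) *statement (ii) holds with $G=I-\nabla f$ for a smooth convex function $f$.*

*Proof* Theorem 3.2 shows that (i) implies (iii), and (iii) implies (ii). Under (ii), Lemma 2.3 gives (P3), a positive gap in (P2) for each $x$, and strict inequality in (P1) for each pair of distinct points. Since $D$ is finite, (i) follows. □

We next return to the three constraints of [16].

**Corollary 3.5** *Let $T:C\to C$ be nonexpansive. Let $T_r:H\to C$ be the firmly nonexpansive resolvent of a mixed equilibrium problem, as in [16, Lemma 2.6]. Let $g:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $0<\lambda<2/L$. Suppose that $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(T_r)\cap\operatorname{argmin}_Cg$ is nonempty, and put*

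$$G=\tfrac12(I+T)\circ P_C(I-\lambda\nabla g)\circ T_r .$$

*For each bounded $D\subset C$ and each $\varepsilon>0$, there are a smooth convex function $f$ on some $Z\supset H$ with $\operatorname{argmin}f=\Omega$ and a mapping $W:D\to Z\ominus H$ with $\|W\|_*\le\varepsilon$, with the following property. For every $x\in D$, gradient descent from $x+Wx$ has the same weak limit as $G^nx$, and it converges in norm if and only if $G^nx$ does.*

*Proof* By Proposition 2.1(ii), $G$ is averaged and $\mathrm{Fix}(G)=\Omega$. Apply Lemma 2.3 and then Theorem 3.1. □

Finally we show that the dimension of $Z$ must be allowed to grow.

**Theorem 3.6** *There are a set $D\subset\mathbb R^3$ of 17 points, a polytope $\Omega\subset\mathbb R^3$ and an admissible pair $(R,0)$ with the following property. For each $N\ge3$ there is $\varepsilon_N>0$ such that every smooth convex function $f$ on $\mathbb R^N\supset\mathbb R^3$ with $\operatorname{argmin}f=\Omega$ satisfies*

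$$\max_{x\in D}\|R_{I-\nabla f}\,x-Rx\|\ge\varepsilon_N .$$

*In particular, the finite dimension in Theorem 3.2 has no bound depending only on $H$, $D$ and $\Omega$.*

*Proof* **Step 1.** The data.

Let $a_0,a_1,a_2$ be unit vectors in $\mathbb R^2$ with sum zero, and put $b=-a_0/2=(a_1+a_2)/2$. Let $\mathcal M\subset\mathbb R^2\times\mathbb R^2$ consist of the 17 points

$$(a_j,0),\quad(a_j,-a_i),\quad(2a_j,-a_i)\quad(i\ne j),\qquad\mu_0=(0,0),\qquad\mu_1=(b,-a_0/2).$$

They all lie in the graph of the subdifferential of $p\mapsto\max\{0,\max_i(-\langle a_i,p\rangle-\frac12)\}$. Hence $\langle p-p',g-g'\rangle\ge0$ for $\mu=(p,g)$ and $\mu'=(p',g')$ in $\mathcal M$. Define

$$x_\mu=(p+g,6),\qquad Rx_\mu=(p-g,0),\qquad D=\{x_\mu:\mu\in\mathcal M\}.$$

The points $x_\mu$ are distinct, and

$$\|x_\mu-x_{\mu'}\|^2-\|Rx_\mu-Rx_{\mu'}\|^2=4\langle p-p',g-g'\rangle\ge0.\tag{3.4}$$

Call $\mu$ and $\mu'$ *tied* if this number is zero. In that case both distances equal $\|\mu-\mu'\|$. For $\mu_0$ and $\mu_1$ the number is $1$.

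The polyhedron $\{w\in\mathbb R^3:\|Rx-w\|\le\|x-w\|,\ \forall x\in D\}$ misses $D$. It contains $R(D)$, since $\|Rx-Ry\|\le6\le\|x-Ry\|$. Choose a point $w^*$ on its boundary, so that $\|Rx^*-w^*\|=\|x^*-w^*\|$ for some $x^*\in D$. Let $\Omega$ be the convex hull of $R(D)\cup\{w^*\}$. Then $(R,0)$ is admissible.

**Step 2.** Every mapping $u:\mathcal M\to\mathbb R^N$ with

$$\|Rx_\mu-Rx_{\mu'}\|\le\|u(\mu)-u(\mu')\|\le\|x_\mu-x_{\mu'}\|,\quad\forall\mu,\mu'\in\mathcal M,\tag{3.5}$$

is the restriction of an affine mapping of $\mathbb R^4$.

On a set of pairwise tied points, $u$ is an isometry and so preserves affine relations. We use four kinds of such sets.

The first is $\{\mu_0\}\cup\{(a_j,0):j=0,1,2\}$. After an isometry of $\mathbb R^N$, we may assume $u(\mu_0)=0$ and $u(a_j,0)=a_j$.

The second is, for fixed $i$, the rectangle $\{(a_j,0),(a_j,-a_i):j\ne i\}$, together with its center $\mu_1$ when $i=0$. It gives a unit vector $\nu_i$ with $u(a_j,-a_i)=a_j+\nu_i$, and it gives $u(\mu_1)=b+\nu_0/2$.

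The third is, for fixed $j$, the rectangle $\{(a_j,-a_i),(2a_j,-a_i):i\ne j\}$. These rectangles show that $\|\nu_i-\nu_k\|=\sqrt3$ for $i\ne k$, and hence $\nu_0+\nu_1+\nu_2=0$. They also give unit vectors $\omega_j$ with $u(2a_j,-a_i)=a_j+\nu_i+\omega_j$.

The fourth is, for fixed $i$, the trapezoid $\{(a_j,-a_i),(2a_j,-a_i):j\ne i\}$. These trapezoids show that $\omega=\omega_j-a_j$ does not depend on $j$. Since $3=\sum_j\|a_j+\omega\|^2=3+3\|\omega\|^2$, we have $\omega=0$.

Thus $u$ agrees with the linear mapping determined by $(a_j,0)\mapsto a_j$ and $(0,-a_i)\mapsto\nu_i$. The same sets show that any two points of $\mathcal M$ are joined by a path of ties.

**Step 3.** The points $\mu_0$ and $\mu_1$ are interior to the convex hull of $\mathcal M$.

The point $\mu_0$ is the barycenter of the nine points $(a_j,0)$ and $(a_j,-a_i)$, which span $\mathbb R^4$. So it is interior. The hull contains $(b,-a_0)$, $(2b,-a_0)$ and

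$$(2b,0)=\tfrac13\big[(2b,-a_0)+(2a_2,-a_1)+(2a_1,-a_2)\big].$$

Hence $(b,0)$ is interior, and so is $\mu_1=\frac12[(b,0)+(b,-a_0)]$. We can therefore write

$$\mu_i=\sum_{\mu\in\mathcal M}c_{i,\mu}\,\mu,\qquad c_{i,\mu}>0,\quad\sum_\mu c_{i,\mu}=1\qquad(i=0,1).\tag{3.6}$$

**Step 4.** Passage to gradient flows.

Suppose that $\varepsilon_N$ does not exist for some $N$. Take a sequence of functions $f$ on $\mathbb R^N$ whose limit mappings $R_G$ tend to $R$ on $D$. Below, $o(1)$ refers to this sequence.

Put $g_n(x)=\nabla f(G^nx)$. By Proposition 2.1(iii),

$$\sum_n\|g_n(x)-g_n(y)\|^2\le\|x-y\|^2-\|R_Gx-R_Gy\|^2 .$$

The right side is $o(1)$ for tied points and for the pair $x^*,w^*$. Since $g_n(w^*)=0$, following paths of ties gives $\sum_n\|g_n(x)\|^2=o(1)$ for all $x\in D$.

Let $u(t)$ be the gradient flow from $x$, and let $U(t)$ interpolate the points $U(n)=G^nx$ linearly. For $n<t<n+1$, Proposition 2.1(iii) gives

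$$\frac12\frac d{dt}\|U-u\|^2\le-\|g_n-\nabla f(u)\|^2+\|g_n-\nabla f(u)\|\,\|g_n\|\le\frac14\|g_n\|^2 .$$

Hence the limit of the flow from $x$ is $Rx+o(1)$.

**Step 5.** The contradiction.

Assume $\min f=0$. A flow starting in $D$ never reaches $\Omega$, and $f$ decreases strictly to $0$ along it. For $\tau\in\mathbb R$, let $y_\tau(\mu)$ be the first point of the flow from $x_\mu$ at which $f\le e^{-\tau}$. This curve is piecewise $C^1$. Whenever it moves, it lies on the level $f=e^{-\tau}$ and moves in the direction of $-\nabla f$. By convexity,

$$\langle\dot y_\tau(\mu),\,y_\tau(\mu')-y_\tau(\mu)\rangle\ge0,\quad\forall\mu,\mu'\in\mathcal M.\tag{3.7}$$

So all mutual distances are nonincreasing in $\tau$. By Step 4, $y_\tau$ satisfies (3.5) up to $o(1)$, uniformly in $\tau$. These configurations are uniformly bounded. Compactness, Step 2 and (3.6) therefore give

$$\sup_\tau\Big\|\sum_\mu c_{i,\mu}\,y_\tau(\mu)-y_\tau(\mu_i)\Big\|=o(1)\qquad(i=0,1).$$

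By (3.7),

$$c_{0,\mu_1}\langle\dot y_\tau(\mu_0),y_\tau(\mu_1)-y_\tau(\mu_0)\rangle\le\Big\langle\dot y_\tau(\mu_0),\sum_\mu c_{0,\mu}\,y_\tau(\mu)-y_\tau(\mu_0)\Big\rangle\le o(1)\,\|\dot y_\tau(\mu_0)\|.$$

The same holds with the indices $0$ and $1$ exchanged. Consequently,

$$-\frac d{d\tau}\|y_\tau(\mu_0)-y_\tau(\mu_1)\|^2\le o(1)\big(\|\dot y_\tau(\mu_0)\|+\|\dot y_\tau(\mu_1)\|\big).$$

Integrate over $\tau$. By (3.4), the left side gives $1+o(1)$. By Proposition 2.2, the right side gives $o(1)$. This contradiction proves that $\varepsilon_N$ exists.

For the last assertion, fix $p_0\in\Omega$ and put $R_\theta=(1-\theta^2)\big((1-\theta)R+\theta P_\Omega\big)+\theta^2p_0$. This is a contraction, and its gap in (P2) is at least $\theta\min_Dd(x,\Omega)^2-O(\theta^2)$. So $(R_\theta,0)$ is strictly admissible for small $\theta>0$, while $R_\theta\to R$ as $\theta\to0$. □

**Remark 3.7** Take $H=\mathbb R$, $\Omega=[-2,0]$, $D=[1,2]$, $Rx=-x/2$ and $Q=0$. This pair is strictly admissible. So for one smooth convex function on some $\mathbb R^N$, gradient descent from each $x\in[1,2]$ converges to $-x/2$.

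No hierarchical variational inequality anchored at the starting point describes this choice. Indeed, let $F$ be monotone, let $\Xi\subset\Omega$ be fixed, and suppose that $Rx\in\Xi$ satisfies $\langle F(Rx)-x,p-Rx\rangle\ge0$ for all $p\in\Xi$. Then $\langle x-y,Rx-Ry\rangle\ge0$, which fails here.

**Remark 3.8** Our results and methods are related to earlier work as follows.

- (a) The examples in [2, 6–13] show that norm convergence can fail. Theorems 3.1 and 3.2 prescribe the weak limits and all limiting inner products of the errors, simultaneously on a bounded set. To our knowledge no such converse to Lemma 2.3 was known. Moving slowly along a weakly null curve, as in Step 1 of Lemma 2.8, is the mechanism of [7, 9]. Gaussian kernels also appear in [11].
- (b) Convex functions have been built from one prescribed curve [19] and from prescribed sublevel sets [20]. Lemma 2.6 prescribes a whole family of discrete orbits. Its supremum of affine functions follows Rockafellar [21].
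- (c) Goujon [22] and Murari, Furuya and Schönlieb [23] approximate nonexpansive mappings by compositions of many different layers. Here one mapping is iterated, its fixed point set is prescribed, and the realization is exact. Projection onto a flattened epigraph, used in Step 1 of Theorem 3.2, also occurs in [22].
- (d) Carrying out a contraction by a continuous motion in a larger space is a known device [24]. The treatment of $\Theta$ was suggested by Krauss's representation of monotone operators by skew-symmetric saddle functions [25]. The set $\mathcal M$ enlarges the simplex with flaps of Belk and Connelly [26].

**Remark 3.9** Our constructions use a bounded set of starting points, the step size $\lambda=1/L$, and a larger space. We have not determined which admissible pairs that are not strictly admissible can be realized without displacement, except under the hypotheses of Corollary 3.4. Nor have we characterized the limit mappings in a fixed dimension. By Theorem 3.6, they obey further restrictions.
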